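# The Exact Transferability Rate of Graph Neural Networks on Conflict Graphs of Noisy Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) that schedules wireless links runs on the conflict graph of the network. For users placed near a grid, existing guarantees bound its transfer error by $2L\sqrt{\varepsilon C}$, where $L$ is the depth, $C$ measures the sharpness of the filters, and $\varepsilon$ is the spectral distance to the conflict graph of the grid. This distance is at least one as soon as a single link differs. We determine the actual error for Gaussian-perturbed periodic grids. Let $p$ be the expected number of altered links per user. At fixed depth, and on all sufficiently large networks, the worst-case root-mean-square error over $C$-Lipschitz filters has order $\min\{1,\sqrt{Cp}\}$. The upper and lower bounds match up to constant factors. They yield an explicit critical noise level, below which all such GNNs transfer and above which some do not.

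## I. Introduction

Transferability allows a policy trained on a small wireless network to be deployed on a large one. Garcia Camargo, Wang and Ribeiro [1] study this property on conflict graphs by comparing each network with a Deterministic Grid Graph (DGG). Their Theorem 1 bounds the relative change in the output of a GNN by $2L\sqrt{\varepsilon C}$ when the adjacency matrices of the two conflict graphs are within $\varepsilon$ in operator norm. The extended version [2] has the same hypothesis and rate. Their experiments generate networks by adding Gaussian noise to a grid, and they leave open how well the hypothesis reflects practice.

In that model the operator norm is never small on large networks. Distinct $0/1$ matrices are at distance at least one, and at any fixed noise level some link differs with probability tending to one. Normalizing by a fixed constant only changes the value of this floor. Other operator-norm estimates [3], [4] meet the same obstacle. The closest probabilistic result is due to Gao, Isufi and Ribeiro [5]. It concerns links dropped with probability $p$, afresh at each hop, and bounds the mean-square error with a leading term proportional to $C^2p$.

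In this work we show that the mean-square error on the noisy grid (Section II) has exact order $\min\{1,Cp\}$ (Section III). The inequality of [1] thus holds, up to a constant, with the density of altered links in place of $\varepsilon$, and in this form its dependence on $C$ and $p$ cannot be improved. Filters tolerate Lipschitz constants up to order $1/p$, whereas a bound of order $C^2p$ certifies only $1/\sqrt p$. This locates the critical noise level (Section IV).

The scale $1/p$ is the mean free time predicted by multiple scattering theory [6]. Rigorous work in that area includes dilute scatterers in $\mathbb R^3$ [7] and weak random potentials on $\mathbb Z^2$ [8], [9]. Our perturbations are not weak, and we need a bound that is uniform over the whole spectrum, including its critical frequencies. We obtain it by constructing approximate eigenvectors that vanish around every altered link. The main tool is a bound on the span of random subspaces, without the logarithmic loss of standard random submatrix estimates [10]. Its proof borrows the successive projections of determinantal sampling [11] and the martingale view of elimination in [12].

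## II. Graph Neural Networks on Noisy Grids

### A. Grids and Their Conflict Graphs

The DGG has $n=N^2$ users, indexed by $(\mathbb Z/N\mathbb Z)^2$, each linked to its four neighbors. Fix a radius $r\in(1,\sqrt2)$, so that the grid links are exactly the pairs at distance at most $r$. Define the margin
$$g=\min\{r-1,\ \sqrt2-r\}.$$

The *noisy grid* places user $u$ at $u+\eta_u\in(\mathbb R/N\mathbb Z)^2$, with independent $\eta_u\sim\mathcal N(0,\sigma^2I_2)$, and links users at distance at most $r$. A pair of users is *mismatched* if it is a link in exactly one of the two graphs. Let $M$ be the set of mismatched pairs, let $d_u$ be the number of them that contain $u$, and set
$$p=\mathbb E\,d_u .$$

Two links conflict if they share a user. We write $A$ and $\tilde A$ for the $0/1$ adjacency matrices of the conflict graphs of the noisy grid and the DGG. Following [1], we align them by zero padding. Both matrices, and all signals, are indexed by all pairs of users, and absent links have zero rows and columns.

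### B. Architecture and Transfer Error

A filter is a real function $h$ on $[-2,2n]$, an interval that contains both spectra. For $C\ge1$, it is *$C$-Lipschitz* if
$$|h(a)|\le1,\qquad |h(a)-h(b)|\le C|a-b|. \tag{1}$$
These are the two properties used in the proof of [1, Theorem 1]. The statement of that theorem refers to *integral Lipschitz* filters, and we treat that condition in Section III.

A GNN computes $\mathbf x_0=\mathbf x$ and $\mathbf x_l=\gamma(h_l(A)\mathbf x_{l-1})$, and returns $\Phi(\mathbf x,A)=\mathbf x_L$. The pointwise nonlinearity $\gamma$ is $1$-Lipschitz with $\gamma(0)=0$. The *transfer error* is
$$\mathcal T=\sup_{\Phi,\ \mathbf x\ne0}\ \frac{\big(\mathbb E\|\Phi(\mathbf x,A)-\Phi(\mathbf x,\tilde A)\|^2\big)^{1/2}}{\|\mathbf x\|}.$$
The supremum is over $L$-layer GNNs with $C$-Lipschitz filters and over deterministic inputs. Random inputs independent of the noise are covered by conditioning. We always have $\mathcal T\le2$.

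## III. Sharp Transferability in Conflict Graphs

Throughout, $K$, $c$ and $\sigma_0$ are positive constants that depend only on $r$. The values of $K$ and $c$ may change between occurrences.

**Theorem 1.** *Let $0<\sigma\le\sigma_0$, $C\ge1$ and $N\ge50C$. Every $L$-layer GNN with $C$-Lipschitz filters satisfies, for every input $\mathbf x$,*
$$\big(\mathbb E\|\Phi(\mathbf x,A)-\Phi(\mathbf x,\tilde A)\|^2\big)^{1/2}\le KL\sqrt{Cp}\,\|\mathbf x\|.$$

*Proof.* See Appendix A. ∎

The constant depends neither on the size of the network nor on the order of the filters. The argument of [1] across scales passes from a small noisy grid to a small DGG, then to a large DGG, and then to a large noisy grid. Theorem 1 controls the first and last steps without any spectral closeness assumption.

The next result shows that this rate is optimal.

**Theorem 2.** *Let $0<\sigma\le\sigma_0$, $C\ge1$, $L\ge1$ and $N\ge N_0(C,r)$. There are an $L$-layer ReLU GNN with $C$-Lipschitz filters and a nonzero sinusoidal input $\mathbf x$ on the grid links such that*
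$$\big(\mathbb E\|\Phi(\mathbf x,A)-\Phi(\mathbf x,\tilde A)\|^2\big)^{1/2}\ge c\min\{1,\sqrt{Cp}\}\,\|\mathbf x\|.$$
*The filters can be taken to be polynomials that are also integral Lipschitz with constant one:*
$$\tfrac12(|a|+|b|)\,|h(a)-h(b)|\le|a-b|. \tag{2}$$

*Proof.* See Appendix B. ∎

We take $N_0\ge50C$. At any fixed depth, the two theorems then give
$$\mathcal T=\Theta\big(\min\{1,\sqrt{Cp}\}\big)\qquad\text{for all }N\ge N_0(C,r).$$

Theorem 2 also settles the role of the integral Lipschitz condition. Imposing (2) in addition to (1) does not improve the rate. Imposing (2) in place of the Lipschitz bound gives no transferability: for arbitrarily small fixed noise, taking $C$ and then $N$ large produces filters that satisfy (2) and have error at least $c$.

Both proofs also apply when each grid link fails independently, once and for all, with a small probability $p/4$.

## IV. Robustness to Positional Noise

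The experiments in [1, Section V-B] examine how policies degrade as the noise increases. For the transfer error from the DGG, the transition can be located exactly.

**Theorem 3.** *Fix $L$ and $a>0$. Let $C\to\infty$ with $\sigma=a/\sqrt{\log C}$ and $N\ge N_0(C,r)$. If $a<g/2$, then*
$$\mathcal T=C^{\frac12-\frac{g^2}{8a^2}+o(1)}\to0 .$$
*If $a>g/2$, then $\mathcal T$ stays bounded away from zero.*

*Proof.* See Appendix C. ∎

The critical variance is therefore $g^2/(4\log C)$. This is twice the variance that a mean-square bound of order $C^2p$ would certify.

## V. Conclusions

On conflict graphs of noisy grids, transferability is governed by the product of the Lipschitz constant of the filters and the density of altered links. We determined this dependence up to constant factors. The results concern periodic grids and inputs that are independent of the noise. They do not cover the feedback through dual variables in state-augmented scheduling, and we do not claim that the factor $L$ is optimal.

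## Appendix

We begin with notation and one estimate shared by the proofs. Signals may be complex, and $N\ge50$.

For a pair $e=\{u,v\}$, let $b_e=\delta_u+\delta_v$. The incidence matrix $B$ has column $b_e$ when $e$ is a link and a zero column otherwise. Put $Q=BB^\top$. The matrix $A$ equals $B^\top B-2I$ on the links and vanishes elsewhere, so
$$AB^\top=B^\top(Q-2I). \tag{3}$$

Tildes refer to the DGG. We index the grid link from $u$ in the $j$th positive coordinate direction by $(u,j)$. On the plane waves $\phi_k(u)=e^{ik\cdot u}$, the operators $\tilde B^\top$, $\tilde Q$ and $\tilde A$ have Fourier symbols
$$\mathbf b(k)=\begin{pmatrix}1+e^{ik_1}\\1+e^{ik_2}\end{pmatrix},\qquad \lambda(k)=|\mathbf b(k)|^2=4+2\cos k_1+2\cos k_2,\qquad \tilde A(k)=\mathbf b(k)\mathbf b(k)^*-2I .$$

A pair is *short* if its users are at $\ell^\infty$ distance one in the grid, and *long* otherwise.

**Lemma 1.** *As $\sigma\to0$, uniformly in $N$:*

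1. *$p=\exp\big(-(g^2+o(1))/(4\sigma^2)\big)$;*
2. *the expected number of long mismatched pairs containing a given user is at most $p^2$;*
3. *$\mathbb E\,d_u(d_u-1)=o(p)$.*

*Proof.* A pair $\{u,v\}$ at Euclidean grid distance $\ell$ can be mismatched only if $|\eta_u-\eta_v|\ge|\ell-r|$. This has probability $\exp(-(\ell-r)^2/(4\sigma^2))$. Short pairs have $|\ell-r|\ge g$. Long pairs have $(\ell-r)^2\ge(2-\sqrt2)^2\ge8g^2$, so for $\sigma\le1$,
$$\sum_{e\ni u\text{ long}}\mathbb P(e\in M)^{1/2}\le Ke^{-g^2/\sigma^2}. \tag{4}$$
This gives the upper bound in (i), the first assertion.

For the lower bound, take a short pair with $|\ell-r|=g$. For each small $\delta>0$, the pair is mismatched whenever $\eta_u-\eta_v$ lies in a certain disc of radius $\delta$ contained in $\{|y|\le g+3\delta\}$. Integrating the Gaussian density over this disc proves (i). The second assertion (ii) then follows from (4).

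For the third assertion (iii), suppose that two distinct short pairs $\{u,v\}$ and $\{u,w\}$ are mismatched. Then
$$2g^2\le|\eta_u-\eta_v|^2+|\eta_u-\eta_w|^2\le3\big(|\eta_u|^2+|\eta_v|^2+|\eta_w|^2\big).$$
By the $\chi^2$ tail, this has probability at most $p^{4/3+o(1)}$. The terms of $\mathbb E\,d_u(d_u-1)$ that involve a long pair sum to $O(p^2)$, by Cauchy–Schwarz and (4). ∎

### A. Proof of Theorem 1

We first bound the span of random subspaces (Lemma 2). We use this to modify a plane wave so that it vanishes near all mismatches (Lemma 3). The result for filters follows (Theorem 4), and we then extend it to GNNs. For matrices, $|\cdot|$ is the Frobenius norm.

**Lemma 2.** *Let $V$ be a random isometry from $\mathbb C^d$ into a Hilbert space, taking finitely many values, and let $V'$ be an independent copy. Suppose that, for some $D,K_0\ge1$,*
$$\mathbb E\,VV^*\preceq\frac{K_0}{D}I,\qquad \mathbb E|V^*V'|^6\le\frac{K_0}{D^2}. \tag{5}$$
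*Let $\Pi$ be the orthogonal projection onto the sum of the ranges of a Poisson number, with mean $\Lambda$, of independent copies of $V$. Then every fixed vector $f$ satisfies*
$$\mathbb E\|\Pi f\|^2\le K\frac{\Lambda}{D}\|f\|^2,$$
*where $K$ depends only on $d$ and $K_0$.*

*Proof.* Let $\|f\|=1$. Take $\ell$ independent copies $V_1,\dots,V_\ell$ and retain each with probability $1/2$. It suffices to prove the bound $K\ell/D$ for the retained copies, since we may then take $\ell$ Poisson with mean $2\Lambda$. We may assume $\ell\le D/(8K_0)$, as the bound is trivial otherwise.

*An operator martingale.* For $S\succeq0$, define
$$J_S(V)=SV(V^*SV)^{-1}V^*S\quad\text{if }V^*SV\succeq\tfrac12I,$$
and $J_S(V)=0$ otherwise. Then $0\preceq J_S(V)\preceq S$, and $J_S(V)$ vanishes on $\ker S$. Starting from $S_0=I$, set
$$S_{j+1}=\begin{cases}S_j-J_{S_j}(V_{j+1})&\text{if }V_{j+1}\text{ is retained},\\ S_j+\mathbb E_VJ_{S_j}(V)&\text{otherwise}.\end{cases}$$

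This is a martingale of positive semidefinite operators with increasing kernels. If $S\preceq2I$, then $\mathbb E_VJ_S(V)\preceq(8K_0/D)I$. By induction, $S_j\preceq2I$ for all $j\le\ell$. For any seminorm $\mathsf n$ and any $q\ge1$, Jensen's inequality gives
$$\mathbb E\big[\mathsf n(S_{j+1}-S_j)^q\mid S_j\big]\le\mathbb E_V\,\mathsf n(J_{S_j}(V))^q. \tag{6}$$

*Off-diagonal blocks.* Let $X,Y,V$ be fresh independent copies, and write $a_{XY}=X^*S_jY$. For all fixed $S_j$, $X$ and $Y$,
$$|a_{XY}|=|a_{YX}|\le K,\qquad \mathbb E_V|a_{XV}|^2\le K/D,\qquad |X^*J_{S_j}(V)Y|\le2|a_{XV}||a_{VY}|. \tag{7}$$
For $q\in\{4,6\}$, a fixed matrix $a$ and a centered random matrix $\delta$, Taylor's formula gives
$$\mathbb E|a+\delta|^q\le|a|^q+K\big(|a|^{q-2}\,\mathbb E|\delta|^2+\mathbb E|\delta|^q\big). \tag{8}$$

Put $\Gamma_j=\mathbb E|a_{XY}|^6$. By (6)–(8),
$$\begin{aligned}\Gamma_{j+1}-\Gamma_j&\le K\,\mathbb E\big[|a_{XY}|^4|a_{XV}|^2|a_{VY}|^2+|a_{XV}|^6|a_{VY}|^6\big]\\&\le K\,\mathbb E\big[(|a_{XY}|^6+|a_{XV}|^6)\,|a_{VY}|^2\big]\le K\Gamma_j/D .\end{aligned}$$
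The last step integrates first over $V$ in one term and first over $Y$ in the other. Since $\Gamma_0\le K_0/D^2$ and $\ell\le D$, we get $\Gamma_j\le K/D^2$ for all $j\le\ell$.

*Diagonal blocks.* Put $\Theta_j=\mathbb E|a_{XX}-I|^4$ and $W=\mathbb E_V|a_{XV}|^4$. Cauchy–Schwarz and (7) give $W^2\le(K/D)\,\mathbb E_V|a_{XV}|^6$. Hence (6)–(8) yield
$$\begin{aligned}\Theta_{j+1}-\Theta_j&\le K\,\mathbb E\big[|a_{XX}-I|^2W+|a_{XV}|^8\big]\\&\le K\big(\Theta_j/D+D\,\mathbb EW^2+\Gamma_j\big)\le K\Theta_j/D+K/D^2 .\end{aligned}$$
As $\Theta_0=0$, it follows that $\Theta_j\le Kj/D^2$.

*Conclusion.* The copy $V_{j+1}$ is independent of $S_j$, so the condition $V_{j+1}^*S_jV_{j+1}\succeq\frac12I$ fails with probability at most $16\Theta_j$. It therefore holds at all steps, except on an event of probability at most $K\ell^2/D^2$.

Outside that event, $S_\ell$ annihilates the range of every retained copy. Thus $\Pi S_\ell=0$ and $\|\Pi f\|\le\|f-S_\ell f\|$. By orthogonality of martingale increments and (6),
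$$\mathbb E\|f-S_\ell f\|^2\le\sum_{j<\ell}\mathbb E\|J_{S_j}(V)f\|^2\le16\sum_{j<\ell}\mathbb E|V^*S_jf|^2\le K\ell/D .$$
The exceptional event adds at most $K\ell^2/D^2\le K\ell/D$. ∎

Let $\Omega$ be the set of users within $\ell^\infty$ distance two of an endpoint of a mismatched pair.

**Lemma 3.** *Let $1\le t\le N/50$, $pt\le1$ and $k\in(2\pi/N)\mathbb Z^2$. There is a random function $w$ on the users such that $w=\phi_k$ on $\Omega$ and*
$$\mathbb E\|w\|^2+t^4\,\mathbb E\|(\tilde Q-\lambda(k))^2w\|^2\le Kptn .$$

*Proof.* We build $w$ from plane waves with frequencies near the level curve of $\lambda$ through $k$. This curve degenerates as $\lambda(k)$ approaches $0$, $4$ or $8$, so we first rescale it. All constants below are independent of $k$.

*Step 1: rescaling.* By the symmetries of the grid, we may assume $\sin k_2=\rho\ge0$ and $\sin k_1=m\rho$ with $0\le m\le1$. Take $m=1$ if $\rho=0$. Put $\omega=\cos k_1+m^2\cos k_2$. Then
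$$1-m^2\le|\omega|\le2. \tag{9}$$
Indeed, for $\rho>0$ write $a=\cos k_1$ and $b=\cos k_2$. We have $\rho^2\omega=(a+b)(1-ab)$ and $\rho^2(1-m^2)=(a+b)(a-b)$, while $|a-b|\le1-ab$.

Define
$$\alpha=\max\{\rho,t^{-1/2}\},\qquad \beta=\max\Big\{\frac{|\omega|}2,\frac1{t\alpha^2}\Big\},\qquad \kappa=\alpha^2\beta,\qquad D=\kappa t .$$
Then $\alpha,\beta\le1$ and $1\le D\le t$. If $D>1$, then $\alpha=\rho$ and $\beta=|\omega|/2$. Set
$$T=\begin{pmatrix}\alpha&0\\-m\alpha&\alpha\beta\end{pmatrix},\qquad F(\xi)=\frac{\lambda(k+T\xi)-\lambda(k)}{2\kappa}.$$
We claim that
$$|\nabla F(\xi)|\le K(1+|\xi|)^2\qquad\text{for }\xi\in\mathbb C^2\text{ with }|\operatorname{Im}\xi|_\infty\le1. \tag{10}$$

Let $P(\theta)=\cos(k_1+\theta)+\cos(k_2-m\theta)$. Then $P'(0)=0$ and
$$P''(\theta)=-\omega\cos\theta+m^2\cos k_2\,(\cos\theta-\cos m\theta)+m\rho\,(\sin\theta-m\sin m\theta).$$
By (9), $|P''(\theta)|\le K\beta(1+|\theta|)$ when $|\operatorname{Im}\theta|\le1$. Also,
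$$F(\xi)=\frac{P(\alpha\xi_1)-P(0)}{\alpha^2\beta}-\frac1\alpha\int_0^{\xi_2}\sin(k_2-m\alpha\xi_1+\alpha\beta\tau)\,d\tau .$$
Differentiating and using $\sin k_2\le\alpha$ proves (10).

If $D>1$, then $F(0)=0$, $\nabla F(0)=(0,-1)$ and $|\partial_1^2F(0)|=2$. Apply the holomorphic implicit function theorem, with (10) and Cauchy's estimates. It gives an absolute constant $s_0\in(0,\frac12]$ and a holomorphic function $\varphi$ on $\{|s|<2s_0\}$, real for real $s$, such that
$$F(s,\varphi(s))=0,\qquad\varphi(0)=0,\qquad|\varphi'|\le\tfrac12,\qquad|\varphi''|\ge1 .$$
In this case, let $\xi(s)=(s,\varphi(s))$, and let $\nu$ be Lebesgue measure on $[-s_0,s_0]$ plus an atom of mass $1/D$ at $0$. If $D=1$, let $\nu$ consist of the atom alone, with $\xi(0)=0$.

*Step 2: waves on a parallelogram.* Put $k(s)=k+T\xi(s)$, so that $\lambda(k(s))=\lambda(k)$. For $u\in\mathbb Z^2$ and $f\in L^2(\nu)$, define
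$$\epsilon_u(s)=e^{-ik(s)\cdot u},\qquad \mathcal Ef(u)=\langle f,\epsilon_u\rangle=\int f(s)e^{ik(s)\cdot u}\,d\nu(s).$$
The function $f_0=D\mathbf 1_{\{0\}}$ satisfies $\mathcal Ef_0=\phi_k$ and $\|f_0\|^2=D$.

We have $T^\top u=(\alpha(u_1-mu_2),\ \alpha\beta u_2)$. Counting row by row gives
$$\ell^2/\kappa\le\#\{u\in\mathbb Z^2:|T^\top u|_\infty\le\ell\}\le16\ell^2/\kappa\qquad(\ell\ge\tfrac12). \tag{11}$$
Let $R_1$ and $R$ be these sets for $\ell=D$ and $\ell=5D$. Then $|R|\asymp Dt$, and $R$ contains the $\ell^\infty$ neighborhood of radius two of $R_1$. Moreover $R\subset[-10t,10t]^2$, so $R$ embeds isometrically in the torus.

We next show that
$$\sum_{u\in R}|\mathcal Ef(u)|^2\le Kt\|f\|^2. \tag{12}$$
The atom contributes at most $|R|\,|f(0)|^2/D^2\le Kt\|f\|^2$. For the Lebesgue part, the first coordinate of $k(s)$ is $k_1+\alpha s$. By Parseval's identity, each row contributes at most $(2\pi/\alpha)\|f\|^2$. There are at most $KD/(\alpha\beta)$ rows, which proves (12).

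*Step 3: the hypotheses of Lemma 2.* Assume $D>1$, and let $\mathcal V=\operatorname{span}\{\epsilon_u:|u|_\infty\le4\}$. Its dimension $d$ is at most $81$. We claim that
$$\sup_{[-s_0,s_0]}\big(|v|+|v'|\big)\le K\|v\|_{L^2(\nu)}\qquad\text{for all }v\in\mathcal V. \tag{13}$$
This is clear for constant $v$, so let $v$ be nonconstant.

The map $s\mapsto(\zeta_1,\zeta_2)=(e^{ik_1(s)},e^{ik_2(s)})$ is holomorphic and injective on the disc $\{|s|<2s_0\}$. Its image lies in one irreducible component of the cubic
$$(\zeta_1+\zeta_2)(1+\zeta_1\zeta_2)=(\lambda(k)-4)\,\zeta_1\zeta_2 .$$
For each $y\in\mathbb C$, the expression $(\zeta_1\zeta_2)^4(v-y)$ is a polynomial of degree at most $16$ that does not vanish identically on this component. By Bézout's theorem, $v$ takes each value at most $48$ times in the disc.

Cartwright's theorem [13, Ch. 2] states that if $\sum_ja_jz^j$ is holomorphic in the unit disc and takes each value at most $q$ times, then its modulus at $z$ is at most $K_q(1-|z|)^{-2q}\max_{j\le q}|a_j|$. Normalize the functions $v(2s_0z)$ by $\max_{j\le48}|a_j|=1$. By Montel's theorem, they form a single precompact family as $v$, $k$ and $t$ vary. Every limit has the same normalization, so no limit vanishes identically on $[-\frac12,\frac12]$. On this interval their $C^1$ norms are therefore bounded above and their $L^2$ norms are bounded below. This proves (13).

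Fix an orthonormal basis $(v_j)$ of $\mathcal V$. Let $V_z$ be the isometry with columns $\epsilon_zv_j$, and take $z$ uniform in $R$. By (12) and (13),
$$\mathbb E|V_z^*f|^2=\frac1{|R|}\sum_j\sum_{z\in R}|\mathcal E(f\bar v_j)(z)|^2\le\frac KD\|f\|^2 .$$
This is the first condition in (5).

For the second, put $y=T^\top(z-z')$. Up to a unimodular factor, an entry of $V_z^*V_{z'}$ is
$$\int e^{i(y_1s+y_2\varphi(s))}\,\bar v_j(s)\,v_{j'}(s)\,d\nu(s).$$
Van der Corput's lemma [14, Ch. VIII] gives $|\int e^{i\vartheta}a\,ds|\le K\Lambda^{-1/q}(\sup|a|+\int|a'|)$ whenever $|\vartheta^{(q)}|\ge\Lambda$ on the interval. Here $q=2$, or $q=1$ and $\vartheta'$ is monotone.

The first case applies with $\Lambda=|y_2|$ when $|y_2|\ge|y_1|$. The second applies with $\Lambda=|y_1|/2$ otherwise. The atom contributes $O(1/D)$, and $|y|_\infty\le10D$. With (13), we obtain $|V_z^*V_{z'}|\le K(1+|y|)^{-1/2}$. Summing over dyadic ranges using (11),
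$$\mathbb E|V_z^*V_{z'}|^6\le\frac K{|R|}\sum_{u\in\mathbb Z^2}(1+|T^\top u|)^{-3}\le\frac K{\kappa|R|}\le\frac K{D^2}.$$

*Step 4: local interpolation.* Regard $\Omega$ as a periodic subset of $\mathbb Z^2$. Let $f$ be the orthogonal projection of $f_0$ onto $\operatorname{span}\{\epsilon_u:u\in\Omega\cap R_1\}$. Then $\mathcal Ef=\phi_k$ on $\Omega\cap R_1$, and $\|f\|^2\le D$. We claim that
$$\mathbb E\|f\|^2\le KptD. \tag{14}$$
If $D=1$, this follows from $\mathbb P(\Omega\cap R_1\ne\emptyset)\le p|R|\le Kpt$. Assume $D>1$, and measure distances in $\ell^\infty$.

Call a user *marked* if it belongs to a short mismatched pair. This event has probability at most $p$ and depends only on the noise within distance one. Order $R$ arbitrarily. Let $Y_u$ indicate that $u\in R$ is marked and that no earlier marked point of $R$ lies within distance two. Then $Y_u$ is independent of the family $(Y_v)_{|v-u|_\infty>6}$. For $u\ne v$ we have $\mathbb EY_uY_v\le p^2$, since the product vanishes at distance at most two and the marks are independent at larger distances.

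We use the process form of the Chen–Stein bound [15, Theorem 2]. It states that if each indicator $Y_u$ is independent of the family outside a set $\mathcal N_u\ni u$, then the total variation distance from $(Y_u)$ to independent Poisson variables with the same means is at most
$$4\sum_u\Big(\sum_{v\in\mathcal N_u}\mathbb EY_u\,\mathbb EY_v+\sum_{v\in\mathcal N_u\setminus\{u\}}\mathbb EY_uY_v\Big).$$
Here this is at most $K|R|p^2$. Adding independent points and using Lemma 1(ii), we can couple the noise with a Poisson process $\mathcal Z$ of intensity $p$ on $R$ so that, except with probability $K|R|p^2$:

- $\mathcal Z$ contains every $u$ with $Y_u=1$;
- no two marked points of $R$ are at distance three or four;
- no point of $R$ belongs to a long mismatched pair.

On this event, being within distance two is an equivalence relation on the marked points of $R$, and the first point of each class lies in $\mathcal Z$. Every point of $\Omega\cap R_1$ is therefore within distance four of $\mathcal Z$. Hence the span that defines $f$ is contained in $\sum_{z\in\mathcal Z}\epsilon_z\mathcal V$. Lemma 2 with $\Lambda=p|R|$ gives
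$$\mathbb E\|f\|^2\le K\frac{p|R|}{D}\,D+K|R|p^2D\le K(pt+p^2t^2)D,$$
which proves (14).

*Step 5: cutoff and gluing.* Fix a smooth $\chi_0:\mathbb R^2\to[0,1]$ that is supported in $[-1,1]^2$ and equals one on $[-\frac12,\frac12]^2$. Write $\chi_0(y)=\int\hat\chi_0(\zeta)e^{i\zeta\cdot y}d\zeta$. Put $\chi(u)=\chi_0(T^\top u/D)$ and $w_0=\chi\,\mathcal Ef$. On $\mathbb Z^2$, for $j\in\{0,2\}$,
$$(\tilde Q-\lambda(k))^jw_0(u)=\int\hat\chi_0(\zeta)\,e^{i(T\zeta/D)\cdot u}\,\mathcal E\big(f\,m_\zeta^j\big)(u)\,d\zeta,$$
where $m_\zeta(s)=2\kappa F(\xi(s)+\zeta/D)$.

Since $F(\xi(s))=0$ and $\kappa/D=1/t$, (10) gives $|m_\zeta|\le K(1+|\zeta|)^3/t$. The left side is supported in $R$, and $\hat\chi_0$ decays rapidly. Minkowski's inequality, (12) and (14) therefore yield
$$t^{2j}\,\mathbb E\|(\tilde Q-\lambda(k))^jw_0\|^2\le Kt\,\mathbb E\|f\|^2\le Kpt\,|R|. \tag{15}$$

For each user $z$, construct $w_z$ in the same way from $\Omega-z$. Let $Z=\sum_u\chi(u)$, which is at least $c|R|$ by (11). Define on the torus
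$$w(v)=\frac1Z\sum_{u\in R}\phi_k(v-u)\,w_{v-u}(u).$$
If $v\in\Omega$, the term indexed by $u$ equals $\chi(u)\phi_k(v)$, so $w(v)=\phi_k(v)$.

The function $w$ is a sum of periodized translates of the $w_z$, and these operations commute with $\tilde Q$. By Cauchy–Schwarz, stationarity and (15),
$$t^{2j}\,\mathbb E\|(\tilde Q-\lambda(k))^jw\|^2\le\frac{|R|}{Z^2}\cdot n\cdot Kpt\,|R|\le Kptn\qquad(j=0,2).\qquad∎$$

**Theorem 4.** *Under the hypotheses of Theorem 1, every $C$-Lipschitz filter $h$ and every fixed $\mathbf x$ satisfy*
$$\mathbb E\|h(A)\mathbf x-h(\tilde A)\mathbf x\|^2\le KCp\,\|\mathbf x\|^2 .$$

*Proof.* Put $t=C$. We may assume $pt\le1$, since otherwise $|h|\le1$ suffices. By linearity, we may treat separately the parts of $\mathbf x$ on and off the grid links.

If $\mathbf x$ vanishes on the grid links, the difference equals $(h(A)-h(0))(\mathbf 1_M\mathbf x)$. Its expected squared norm is at most $4p\|\mathbf x\|^2$.

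For signals on the grid links, the left side of the claim is a translation-invariant positive semidefinite quadratic form. In the Fourier basis it splits into $2\times2$ blocks, and the norm of each block is at most its trace. It thus suffices to treat $\mathbf x=\mathbf v\phi_k/\sqrt n$, where $\mathbf v$ ranges over an orthonormal eigenbasis of $\tilde A(k)$. Its eigenvalue $\mu$ is $\lambda(k)-2$ or $-2$.

We choose a vector symbol $\mathbf q$ with $\mathbf q(k)=\mathbf v$. Write $\delta(k')=t|\lambda(k')-\lambda(k)|$.

- If $\lambda(k)\ge1/t$, take $\mathbf q=\mathbf b/\sqrt{\lambda(k)}$ for $\mu=\lambda(k)-2$, and $\mathbf q=(\bar{\mathbf b}_2,-\bar{\mathbf b}_1)^\top/\sqrt{\lambda(k)}$ for $\mu=-2$. The two values at $k$ form the eigenbasis. In both cases $|\mathbf q|^2\le1+\delta$ and $t|(\tilde A(k')-\mu)\mathbf q|\le\delta|\mathbf q|$.
- If $\lambda(k)<1/t$, take the constant symbol $\mathbf q=\mathbf v$. Then $t|(\tilde A(k')-\mu)\mathbf q|\le t(\lambda(k')+\lambda(k))\le2+\delta$.

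In all cases,
$$|\mathbf q(k')|+t\,|(\tilde A(k')-\mu)\mathbf q(k')|\le K\big(1+\delta(k')^2\big). \tag{16}$$

Take $w$ from Lemma 3, and obtain $\mathbf y$ by applying the convolution with symbol $\mathbf q$ to $w/\sqrt n$. This convolution has range one, and $\phi_k-w$ vanishes on $\Omega$. Hence $\mathbf x-\mathbf y$ vanishes on every grid link that touches an endpoint of a mismatched pair. At all other grid links, the columns of $A$ and $\tilde A$ coincide. Therefore
$$(A-\mu)(\mathbf x-\mathbf y)=(\tilde A-\mu)(\mathbf x-\mathbf y)=-(\tilde A-\mu)\mathbf y .$$

We have $h(\tilde A)\mathbf x=h(\mu)\mathbf x$. By (1), the spectral theorem, (16) and Parseval's identity,
$$\|(h(A)-h(\mu))\mathbf x\|\le2\|\mathbf y\|+t\|(\tilde A-\mu)\mathbf y\|\le\frac K{\sqrt n}\Big(\|w\|+t^2\|(\tilde Q-\lambda(k))^2w\|\Big).$$
Lemma 3 completes the proof. ∎

*Proof of Theorem 1.* Let $\mathbf x_l$ and $\tilde{\mathbf x}_l$ be the outputs of layer $l$ on $A$ and $\tilde A$. Then
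$$\|\mathbf x_l-\tilde{\mathbf x}_l\|\le\|\mathbf x_{l-1}-\tilde{\mathbf x}_{l-1}\|+\|(h_l(A)-h_l(\tilde A))\tilde{\mathbf x}_{l-1}\| .$$
The signal $\tilde{\mathbf x}_{l-1}$ is deterministic and has norm at most $\|\mathbf x\|$. Apply Theorem 4 to the last term, and sum over the layers using Minkowski's inequality. ∎

### B. Proof of Theorem 2

We insert the mismatches one at a time and track the squared Frobenius error of a unitary filter on a narrow band of frequencies. Every insertion changes this error by a bounded amount, and a typical insertion increases it by a constant.

Let $t\ge2$ and $z=2+i/t$, and define
$$U(\lambda)=\frac{\lambda-\bar z}{\lambda-z}=1+\frac{2i}{t(\lambda-z)} .$$
Let $s_e=-1$ for grid links and $s_e=1$ for all other pairs. For a set $S$ of pairs, put
$$Q_S=\tilde Q+\sum_{e\in S}s_eb_eb_e^\top,\qquad G_S=(Q_S-z)^{-1},\qquad U_S=U(Q_S).$$
Then $Q_M=Q$, and each $U_S$ is unitary. Let $\Pi$ now denote the spectral projection of $\tilde Q$ on $[2-1/t,\,2+1/t]$. Define
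$$\Psi(S)=|(U_S-U_\emptyset)\Pi|^2=2\operatorname{Re}\operatorname{tr}\big[\Pi(I-U_\emptyset^*U_S)\big].$$

For $e\notin S$, the Sherman–Morrison formula gives
$$\Delta_e(S):=\Psi(S\cup\{e\})-\Psi(S)=\frac4t\operatorname{Re}\frac{i\,(G_Sb_e)^\top\,\Pi U_\emptyset^*\,G_Sb_e}{s_e+b_e^\top G_Sb_e}. \tag{17}$$
The matrix $U_{S\cup\{e\}}-U_S$ has rank one and norm at most two. Thus $|\Delta_e(S)|\le4$ always.

*Step 1: one mismatch.* Let $e=\{u,v\}$ be short. As $N\to\infty$, the eigenvalue distribution of $\tilde Q$ and its spectral measure at $b_e$ converge weakly to the images under $\lambda$ of
$$\frac{dk}{(2\pi)^2}\qquad\text{and}\qquad|1+e^{ik\cdot(u-v)}|^2\frac{dk}{(2\pi)^2}.$$
The critical values of $\lambda$ are $0$, $4$ and $8$, so both limits have smooth densities on $(0,4)$. These densities are positive, since no level curve in this range is contained in $\{k\cdot(u-v)\equiv\pi\}$. In particular, the Stieltjes transforms of the limits are bounded at $2+i/t$, uniformly in $t$.

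The distribution functions converge uniformly, and the Stieltjes transforms converge locally uniformly in the upper half-plane. Hence, for any $t_1$, all $N$ large enough in terms of $t_1$, and all $t\in[2,t_1]$,
$$\operatorname{rank}\Pi\le Kn/t,\qquad\|\Pi b_e\|^2\ge c/t,\qquad|b_e^\top G_\emptyset b_e|\le K. \tag{18}$$
The constants do not depend on $t_1$.

We have $\|G_\emptyset b_e\|^2=t\operatorname{Im}(b_e^\top G_\emptyset b_e)$ and $\|\Pi G_\emptyset b_e\|^2\ge\frac12t^2\|\Pi b_e\|^2$. So (18) implies
$$ct\le\|\Pi G_\emptyset b_e\|^2\le\|G_\emptyset b_e\|^2\le Kt,\qquad c\le|s_e+b_e^\top G_\emptyset b_e|\le K. \tag{19}$$
Consequently, for a constant $c_1>0$,
$$\Delta_e(\emptyset)=\Psi(\{e\})=\frac{4\,\|G_\emptyset b_e\|^2\,\|\Pi G_\emptyset b_e\|^2}{t^2\,|s_e+b_e^\top G_\emptyset b_e|^2}\ge c_1 .$$
By (17) and (19), there is a constant $\delta>0$ such that $\Delta_e(S)\ge c_1/2$ whenever $e\notin S$ and
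$$\|(G_S-G_\emptyset)b_e\|\le\delta\sqrt t,\qquad|b_e^\top(G_S-G_\emptyset)b_e|\le\delta. \tag{20}$$

*Step 2: all mismatches.* Let $M_\tau$ retain each element of $M$ independently with probability $\tau$. The matrix $X=G_{M_\tau}-G_\emptyset$ has norm at most $2t$ and rank at most $|M|$, where $\mathbb E|M|=pn/2$.

The $n$ translates $e'$ of a short pair $e$ satisfy $\sum_{e'}b_{e'}b_{e'}^\top\preceq4I$. Writing $\|X\|_1$ for the trace norm, stationarity gives
$$\mathbb E\|Xb_e\|^2\le\frac4n\,\mathbb E|X|^2\le8pt^2,\qquad\mathbb E|b_e^\top Xb_e|\le\frac4n\,\mathbb E\|X\|_1\le4pt .$$
By Markov's inequality, $M_\tau$ satisfies (20) with probability at least $1-Kpt$.

Let $M_\tau^e$ consist of the pairs in $M_\tau$ that share no user with $e$. It differs from $M_\tau$ with probability at most $2p$. Hence there is a constant $c_2>0$ such that
$$\mathbb E\,\Delta_e(M_\tau^e)\ge c_1/4\qquad\text{whenever }pt\le c_2 .$$
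Moreover, $M_\tau^e$ is independent of the event $\{e\in M\}$, because it does not involve the noise at the endpoints of $e$.

Conditionally on $M$, differentiating in the retention probability gives
$$\mathbb E\Psi(M)=\int_0^1\mathbb E\sum_{e\in M}\Delta_e(M_\tau\setminus\{e\})\,d\tau .$$
We have $M_\tau\setminus\{e\}=M_\tau^e$ unless $e$ shares a user with another mismatched pair. By Lemma 1, the expected number of $e\in M$ that do so, or that are long, is $o(p)n$. Since $|\Delta_e|\le4$, for small $\sigma_0$ and $pt\le c_2$ we obtain
$$\mathbb E\Psi(M)\ge\frac{c_1}4\cdot\frac{pn}2-o(p)n\ge cpn .$$

Expand $\Psi(M)$ in the plane waves that span the range of $\Pi$. By (18), one of them, $\phi=\phi_k/\sqrt n$ with eigenvalue $\lambda\in[\frac32,\frac52]$, satisfies
$$\mathbb E\|\psi\|^2\ge cpt,\qquad\text{where }\psi=(U(Q)-U(\lambda))\phi. \tag{21}$$

*Step 3: from users to links.* Put $\mathbf x=\tilde B^\top\phi$, so that $\|\mathbf x\|^2=\lambda$. Let
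$$H(a)=U(a+2)=\frac{ta+i}{ta-i}.$$
By (3), applied to both graphs,
$$(H(A)-H(\tilde A))\mathbf x=B^\top\psi+(H(A)-U(\lambda))(\tilde B-B)^\top\phi .$$
The last term has squared norm at most $16|M|/n$, whose expectation is $8p$.

For the first term, $\lambda\ge\frac32$ and the spectral theorem give
$$\|B^\top\psi\|^2=\psi^*Q\psi\ge\|\psi\|^2-4\|\mathbf 1_{\{Q<1\}}\phi\|^2\ge\|\psi\|^2-16\|(Q-\tilde Q)\phi\|^2 .$$
Since $|((Q-\tilde Q)\phi)(u)|\le2d_u/\sqrt n$, Lemma 1(iii) gives $\mathbb E\|(Q-\tilde Q)\phi\|^2\le Kp$. With (21), there is thus a constant $t_0\ge2$ such that
$$\mathbb E\|(H(A)-H(\tilde A))\mathbf x\|^2\ge cpt\,\|\mathbf x\|^2\qquad\text{if }t_0\le t\le c_2/p. \tag{22}$$
By the triangle inequality, (22) also holds, with a smaller $c$, for one of the real filters $h\in\{\operatorname{Re}H,\operatorname{Im}H\}$ and a nonzero input among $\operatorname{Re}\mathbf x$ and $\operatorname{Im}\mathbf x$.

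*Step 4: the GNN.* We have
$$|H(a)-H(b)|=\frac{2t|a-b|}{|ta-i|\,|tb-i|},\qquad|ta-i|\,|tb-i|\ge\max\{1,\ t(|a|+|b|)\}.$$
So $h$ is $2t$-Lipschitz and satisfies (2).

Decrease $\sigma_0$ so that $c_2/p\ge t_0$. If $C\ge2t_0$, take $t=\min\{C/2,\ c_2/p\}$. Otherwise take $t=t_0$ and multiply $h$ by $C/(2t_0)$. In both cases $h$ satisfies (1) and (2), and its mean-square error is at least $c\min\{1,Cp\}\|\mathbf x\|^2$. Since $t\le\max\{C/2,t_0\}$, the size required in (18) depends only on $C$ and $r$.

To obtain a polynomial filter, approximate $h/2$ closely enough in $C^1[-2,2n]$. This preserves (1), (2) and the lower bound up to a constant. The degree may depend on $N$.

Finally, use this filter in the first layer and $h_l=1$ in the remaining layers, with ReLU nonlinearities. Then $h(A)\mathbf x=\Phi(\mathbf x,A)-\Phi(-\mathbf x,A)$, and likewise for $\tilde A$. One of the inputs $\pm\mathbf x$ therefore retains at least half of the root-mean-square error. ∎

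### C. Proof of Theorem 3

By Lemma 1(i), the choice $\sigma=a/\sqrt{\log C}$ gives
$$Cp=C^{\,1-g^2/(4a^2)+o(1)} .$$
This tends to zero if $a<g/2$ and to infinity if $a>g/2$. Theorems 1 and 2 give $c\min\{1,\sqrt{Cp}\}\le\mathcal T\le KL\sqrt{Cp}$, and both statements follow. ∎
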